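# The cost of unknown smoothness in Lévy density estimation under a sampling budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jump risk in a Lévy model is described by the Lévy density, which must be learned from finitely many observed prices. Wang and Martin (2021) showed that a Gibbs posterior nearly adapts to the smoothness of this density when accuracy is measured against the time horizon. We determine how far adaptive inference can be improved when the limited resource is the number $n$ of observations, whose times are chosen forward in time in at most $B$ batches. We consider Lévy processes, possibly with a Brownian part, under known bounds. The Lévy density is bounded near a window away from the origin and is Hölder–Zygmund of order $\alpha$ on it, with $\alpha$ in a known compact interval. The best root mean squared error attainable for all $\alpha$ simultaneously is $(\lambda/n)^{\alpha/(2\alpha+3)}$, and we find $\lambda$ up to constants for every $B$. In $L_2$, $\lambda=\log n$ for one batch and $\lambda=1$ for two or more, and a Gibbs posterior attains the latter rate. In the uniform norm, $\lambda=\log^2 n$ even for fully sequential designs, against $\log n$ when $\alpha$ is known. At a point, $\lambda$ is $\log n$ times the $B$-fold iterated logarithm of $n$.

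## 1 Introduction

Asset prices move through both small fluctuations and sudden jumps, and Lévy processes are the basic models that allow for both (Cont and Tankov, 2004). The rate at which jumps of each size occur is given by the *Lévy density* $\psi^\star$. Since prices are recorded only at discrete times, the jumps themselves are not observed.

Wang and Martin (2021) proposed a Gibbs posterior for $\psi^\star$ on a window away from the origin, based on $n$ observations with a common spacing $\Delta$. If $n\Delta^{5/3}=O(1)$, their Theorem 3 gives the $L_2$ concentration rate $(\log t_n)^{1/2}t_n^{-\alpha/(2\alpha+1)}$, where $t_n=n\Delta$, without knowledge of the smoothness $\alpha$. They read the logarithm as the cost of adaptation, and they treat equal spacing as a harmless simplification. As a function of $t_n$, the rate is nearly optimal. As a function of $n$, it is no faster than $n^{-2\alpha/(10\alpha+5)}$, because the sampling condition forces $t_n\lesssim n^{2/5}$.

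To see what limits an improvement, suppose we want to resolve $\psi^\star$ at scale $1/K$. If $\Delta\gg K^{-2}$, the Brownian part blurs the jump sizes. If $\Delta\ll K^{-2}$, the $n$ increments contain needlessly few jumps. The right spacing therefore depends on the right resolution, which depends on $\alpha$. So the sampling design must adapt, as well as the estimator.

The present paper finds the exact cost of this. The statistician chooses the spacings in at most $B$ batches and may use earlier batches to plan later ones. Over the classes in Condition 1 below, the optimal root mean squared error is $(\lambda/n)^{\alpha/(2\alpha+3)}$, with $\lambda$ as follows.

| Loss | $\alpha$ known | $\alpha$ unknown, $B=1$ | $\alpha$ unknown, $B\ge2$ |
|---|---|---|---|
| $L_2$ | $1$ | $\log n$ | $1$ |
| uniform | $\log n$ | $\log^2n$ | $\log^2n$ |
| pointwise | $1$ | $\log^2 n$ | $\log n\cdot\log^{(B)}n$ |

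Here $\log^{(1)}n=\log n$ and $\log^{(b+1)}n=\max\{1,\log(\log^{(b)}n)\}$. The known-$\alpha$ column is a benchmark, and the last two columns are our main results. Their lower bounds hold against every design and every estimator. We also show that equal spacing loses a power of $n$ when $\alpha$ is unknown, and that a two-batch Gibbs posterior concentrates adaptively in $L_2$ at the unimprovable rate $n^{-\alpha/(2\alpha+3)}$.

Section 2 describes the model and earlier work. Section 3 constructs the basic estimator and the Gibbs posterior. The theorems are in Section 4, the procedures that attain the rates are in Section 5, and Section 6 discusses limitations. All proofs are in the appendices.

## 2 Background

### 2.1 Model

Let $X$ be a real Lévy process with Lévy measure $\Psi$ and exponent $\eta$, so that $\mathsf E e^{\mathrm iuX(t)}=e^{t\eta(u)}$. Fix nondegenerate compact intervals $D,D'\subset(0,\infty)$, with $D$ in the interior of $D'$. Fix also $M>0$ and $0<\alpha_1\le\alpha_2$. For $\alpha\in[\alpha_1,\alpha_2]$, let $\mathcal P_\alpha$ be the set of laws that satisfy the following condition.

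**Condition 1.**

1. $|\eta(u)|\le M(1+u^2)$ for all $u$.
2. On $D'$, the measure $\Psi$ has a density $\psi^\star\le M$.
3. On $D$, $\psi^\star$ is continuous, and for every $s>0$ its differences of order $\lfloor\alpha\rfloor+1$ and step $s$ are bounded by $Ms^\alpha$.

Every Lévy process satisfies the first item for some $M$. The third is the Besov condition of Wang and Martin with $p=\infty$. Outside $D'$, the measure $\Psi$ need not have a density.

The quantities $(D,D',M,\alpha_1,\alpha_2)$ are known. Constants $c,C$, and the meaning of "large $n$", depend only on them. We use three losses: the norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ on $D$, and the seminorm $g\mapsto|g(x_0)|$ for a fixed $x_0\in D$. The symbol $\|\cdot\|$ stands for any of them.

A *$B$-batch design* observes $X$ at times $0=t_0<t_1<\cdots$, with at most $n$ increments in total. At the start of each batch, the statistician lists that batch's spacings $\Delta_i=t_i-t_{i-1}$. The list, including its length, may depend measurably on the earlier batches and on an independent random seed. Estimators may also use the seed. Thus $B=1$ is a schedule fixed in advance, and $B=n$ is fully sequential sampling. The horizon is unrestricted. By the strong Markov property, the $i$th increment has, given the past, the law of $X(\Delta_i)$.

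### 2.2 Existing approaches

Projection estimators of $\psi^\star$ were studied by Figueroa-López (2009), and adaptive estimators by Comte and Genon-Catalot (2009) and Ueltzhöfer and Klüppelberg (2011). Under the customary condition $n\Delta^2=O(1)$, the rate $t_n^{-\alpha/(2\alpha+1)}$ is at best $n^{-\alpha/(4\alpha+2)}$. This is slower than $n^{-\alpha/(2\alpha+3)}$ for every $\alpha>1/2$.

Spectral methods allow coarser sampling (Neumann and Reiß, 2009; Kappus and Reiß, 2010), and their deconvolution viewpoint suggests our known-$\alpha$ exponent. Kappus (2015) gives minimax rates for finite-variation processes on a prescribed irregular grid. Bec and Lacour (2012) treat pointwise adaptation for pure-jump processes, and Coca (2018) treats adaptation for compound Poisson processes across sampling regimes. These papers take the observation times as given.

Several ideas below come from other problems. The logarithmic cost of pointwise adaptation is due to Lepski (1990); see also Brown and Low (1996). We use Lepski's selection principle, the median device of Nemirovsky and Yudin (1983), and the multilevel telescoping of Giles (2008). That a squared $L_2$ norm is easier to estimate than the function itself underlies adaptive confidence balls (Robins and van der Vaart, 2006).

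The closest work in spirit concerns other budgets. Szabó and van Zanten (2022) find that $L_2$ and uniform losses differ in whether adaptation is possible with minimal communication. Cai et al. (2025) find logarithmic adaptation costs under differential privacy. Iterated logarithms arise in batched coin-selection problems (Agarwal et al., 2017), and our pointwise procedure borrows successive elimination from that work and from Malloy and Nowak (2014).

## 3 Multiscale blocks and the Gibbs posterior distribution

Let $q=\lfloor\alpha_2\rfloor+1$. For $K$ a power of two, split $D$ into $K$ equal bins. Let $\mathcal S_K$ be the space of piecewise polynomials of degree less than $q$, with its orthonormal Legendre basis $\varphi_1,\dots,\varphi_{qK}$.

Choose $q$ functions in $C_c^\infty(0,1)$ that are biorthogonal to the first $q$ normalized Legendre polynomials on $[0,1]$. Rescaling them to each bin gives functions $f_k$ with $\int f_k\varphi_l=1\{k=l\}$ and $|f_k^{(i)}|\le CK^{i+1/2}$ for $i\le2$. Define
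$$\psi_K=\sum_k\Big(\int f_k\psi^\star\Big)\varphi_k,\qquad d_K=\psi_K-\psi_{K/2}\in\mathcal S_K .$$
On each bin, the map $\psi^\star\mapsto\psi_K$ is bounded in the uniform norm and preserves polynomials of degree less than $q$. Whitney's theorem says that a continuous function on an interval differs from some polynomial of degree less than $r$ by at most a constant times its largest $r$th difference (DeVore and Lorentz, 1993, Chapter 6). Hence, for all three losses,
$$\|\psi_K-\psi^\star\|+\|d_K\|\le C_0K^{-\alpha}.\tag{1}$$

At spacing $K^{-2}$, the usual empirical coefficients have a discretization bias. We remove it using finer spacings. Given $m$, for each $\ell=0,\dots,S$, where $S=\lceil2\log_2n\rceil$, observe $m_\ell$ increments $Y_{\ell i}$ at spacing $\delta_\ell$, with
$$m_\ell=\Big\lfloor \frac{m}{2(\ell+1)^2}\Big\rfloor,\qquad \delta_\ell=2^{-\ell}K^{-2}.$$
This uses at most $m$ observations. Put $H_f(y,z)=f(y)+f(z)-f(y+z)$ and
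$$\hat\theta(f)=\frac1{m_0\delta_0}\sum_if(Y_{0i})+\sum_{\ell=1}^S\frac{\sum_{i\ne j}H_f(Y_{\ell i},Y_{\ell j})}{2\delta_\ell\, m_\ell(m_\ell-1)},\qquad \hat\psi_K=\sum_k\hat\theta(f_k)\varphi_k.\tag{2}$$
A *$(K,m)$ block* runs this schedule once for $K$ and once for $K/2$. It uses at most $2m$ observations and returns $\hat\psi_K$ and $\hat d_K=\hat\psi_K-\hat\psi_{K/2}$.

Let $\hat\theta=(\hat\theta(f_k))_k$ come from a block with $m\asymp n$. Such a block lasts a time of order $n/K^2$. Following Wang and Martin, we fix a learning rate $\omega>0$ and define the Gibbs posterior for $\psi=\sum_k\theta_k\varphi_k$ by
$$\Pi_n(d\theta)\propto\exp\big\{-\omega nK^{-2}\big(|\theta|^2-2\langle\theta,\hat\theta\rangle\big)\big\}\,\mathsf N(0,I_{qK})(d\theta).\tag{3}$$

## 4 Optimal adaptive rates

### 4.1 Setup and objectives

Write $\varepsilon_n(\alpha)=(\lambda/n)^{\alpha/(2\alpha+3)}$ and
$$\mathcal R_n(\lambda,B)=\inf\ \sup_{\alpha\in[\alpha_1,\alpha_2]}\ \sup_{\mathsf P\in\mathcal P_\alpha}\ \varepsilon_n(\alpha)^{-2}\,\mathsf E\|\hat\psi-\psi^\star\|^2,$$
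where the infimum is over all $B$-batch designs and all estimators. We call $\lambda=\lambda_{n,B}$ the *cost* if
$$c\le\mathcal R_n(\lambda,B)\le C\quad\text{for all large }n\text{ and all }B\ge1 .$$
This determines $\lambda$ up to constant factors. The constants do not depend on $B$, so $B$ may grow with $n$.

**Theorem 1.** *If $\alpha_1=\alpha_2$, the cost is $1$ for the $L_2$ and pointwise losses, and $\log n$ for the uniform loss.*

So when the smoothness is known, revising the schedule does not improve the rate.

### 4.2 Case 1: Integrated loss

**Theorem 2.** *Let $\alpha_1<\alpha_2$ and consider the $L_2$ loss.*

*(a) The cost is $\log n$ if $B=1$, and $1$ if $B\ge2$.*

*(b) Let $\kappa=(2\alpha_1+3)^{-1}-(2\alpha_2+3)^{-1}$. If the infimum is restricted to designs with a single nonrandom spacing, then $\mathcal R_n(n^{\kappa/(1+\kappa)},1)\ge c$ for large $n$.*

A fixed schedule must divide its budget among about $\log n$ resolutions. A share of size $n/\log n$ is too small to estimate $d_K$ to the desired accuracy, but it is ample for estimating $\|d_K\|_2$. One preliminary batch can therefore identify the resolution at which to spend the rest.

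### 4.3 Case 2: Uniform loss

**Theorem 3.** *If $\alpha_1<\alpha_2$, the cost for the uniform loss is $\log^2n$ for every $B$.*

In ordinary density estimation, adaptation in the uniform norm is free. Here it is not, even with fully sequential sampling. A single narrow bump at an unknown location is as hard to detect as it is to estimate, so there is no cheap preliminary test.

### 4.4 Case 3: Pointwise loss

**Theorem 4.** *If $\alpha_1<\alpha_2$, the cost for the pointwise loss is $\log n\cdot\log^{(B)}n$.*

The cost is $\log^2 n$ with one batch, $\log n\log\log n$ with two, and $\log n\log\log\log n$ with three. The familiar cost $\log n$ is attainable, but not with any bounded number of batches.

### 4.5 Posterior concentration

**Theorem 5.** *Let $\alpha_1<\alpha_2$.*

*(a) Use the two-batch $L_2$ design of Section 5, and form (3) from its second batch. For every fixed $\omega>0$ and every $M_n\to\infty$,*
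$$\sup_{\alpha\in[\alpha_1,\alpha_2]}\ \sup_{\mathsf P\in\mathcal P_\alpha}\mathsf E\,\Pi_n\big(\|\psi-\psi^\star\|_2>M_nn^{-\alpha/(2\alpha+3)}\big)\to0 .$$

*(b) Take the $L_2$ or uniform loss, with $\lambda$ from Theorem 2(a) or Theorem 3. For large $n$, every $B$-batch design and every data-dependent distribution $\Pi_n$ satisfy*
$$\sup_{\alpha\in[\alpha_1,\alpha_2]}\ \sup_{\mathsf P\in\mathcal P_\alpha}\mathsf E\,\Pi_n\big(\|\psi-\psi^\star\|\ge c\,\varepsilon_n(\alpha)\big)\ge c .$$

Part (b) covers every choice of prior, loss function and learning rate.

## 5 Implementation

Let $\lambda$ be the cost stated in the relevant theorem. Put $L=\log n$ and $N=\lceil2L\rceil$. Let $\mathcal K$ be the set of powers of two in $[n^{1/(2\alpha_2+4)},n^{1/3}]$, so that $|\mathcal K|\le L$. For a sufficiently large constant $C_1$, set
$$\sigma_K^2=C_1\lambda K^3/n,\qquad\bar\sigma_K^2=C_1L^2K^3/n\ \ge\ \sigma_K^2 .$$
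Call a block *standard* if $m=\lceil n/\lambda\rceil$.

Each procedure flags some elements of $\mathcal K$. It lets $\widehat K$ be the largest flagged element, or $\min\mathcal K$ if none is flagged. The final point estimate is truncated to $[0,M]$. As described, each procedure uses at most $Cn$ observations. Running it with $\lfloor n/C\rfloor$ in place of $n$ meets the budget and changes only constants.

The first batch always contains a *pilot*: for each $K\in\mathcal K$, it runs $2N$ blocks with $m=\lceil n/L^2\rceil$. Let $\tilde\psi_K$ and $\tilde d_K$ be the coefficientwise medians of their outputs in the basis $(\varphi_k)$.

**Uniform loss.** Flag $K$ if $\|\tilde d_K\|_\infty>2\bar\sigma_K$, and report $\tilde\psi_{\widehat K}$. This uses one batch. It also serves for the pointwise loss when $B=1$.

**Integrated loss.** For each $K$, arrange the pilot blocks in $N$ pairs. Let $W_K$ be the median of the $N$ inner products $\langle\hat d_K,\hat d_K'\rangle$, and flag $K$ if $W_K>2\sigma_K^2$. Report $\hat\psi_{\widehat K}$ from a separate standard block. If $B\ge2$, that block is the second batch. If $B=1$, one such block is scheduled in advance for every $K\in\mathcal K$.

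**Pointwise loss, $B\ge2$.** Decrease $B$ if necessary so that $\log^{(B-1)}n>1$; this leaves $\lambda$ unchanged. Put $u_b=\log^{(B+1-b)}n$, so that $\lambda=Lu_1$ and $u_{B-1}=\log L$. Initially every $K\in\mathcal K$ is active.

1. Flag $K$ if the pilot gives $|\tilde d_K(x_0)|>2\bar\sigma_K$.
2. In batch $b\le B-1$, run $\lceil6u_b\rceil$ standard blocks for each active $K$. Say that $K$ *passes* if the median of their values $\hat d_K(x_0)$ exceeds $4\sigma_K$ in modulus.
3. If $b\le B-2$, keep active only the $k_{b+1}=\lceil L/u_{b+1}^2\rceil$ largest $K$ that pass, or all that pass if there are fewer.
4. Let $K^\dagger$ be the largest $K$ that passes batch $B-1$, if there is one. In batch $B$, run $N$ standard blocks at $K^\dagger$. Flag $K^\dagger$ if their median exceeds $2\sigma_{K^\dagger}$ in modulus.
5. Report $\hat\psi_{\widehat K}(x_0)$ from a separate standard block. One such block is scheduled in the first batch for every $K\in\mathcal K$.

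We have $u_{b+1}\le e^{u_b}$, with equality for $b\ge2$. So $u_b\ge2^{b-2}$ for $b\ge2$, and $\sum_b1/u_b\le3$. The number of standard blocks is therefore at most $C(Lu_1+\sum_bL/u_b+L)\le C\lambda$, as required.

## 6 Discussion

When observations are the limited resource, the cost of not knowing the smoothness depends on both the loss and the number of times the schedule can be revised. In $L_2$, a logarithmic cost is unavoidable for a fixed schedule, and one revision removes it. In the uniform norm, no number of revisions removes it.

The results have some limits. The designs move forward in time and cannot return to a stored path. The lower bounds use processes with a Brownian part, so they say nothing about pure-jump subclasses. The thresholds depend on $M$, and their constants have not been tuned for practice. Finally, Theorem 4 concerns mean squared error. Its lower bound uses events of polynomially small probability, so we make no corresponding claim about pointwise posterior concentration.

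## Appendix A. Proofs of the theorems

The proofs rest on two lemmas, which are proved in Appendix B. Throughout, $n$ is large.

### A.1 Upper bounds

**Lemma 1.** *Under Condition 1, let $K\in\mathcal K$ and $n^{1/2}\le m\le n$. For every $v$ with $\|v\|_2=1$, a $(K,m)$ block satisfies*
$$\|\mathsf E\hat\psi_K-\psi_K\|_2\le CK^{1/2}/n,\qquad \mathsf V\langle\hat\psi_K,v\rangle\le CK^2/m .$$
*The same bounds hold with $(\hat d_K,d_K)$ in place of $(\hat\psi_K,\psi_K)$.*

Each coefficient thus has mean squared error at most $CK^2/m$. At any point, at most $q$ basis functions are nonzero, and each is bounded by $CK^{1/2}$. So the mean squared error at a point, or in $L_2$, is at most $CK^3/m$.

If each of $k$ independent variables misses an interval with probability at most $p$, then their median misses it with probability at most $(4p)^{k/2}$. With Chebyshev's inequality, this has two consequences when $C_1$ is large. First, the median of $\hat d_K(x_0)$ over $k$ standard blocks satisfies
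$$\mathsf P\big(|\mathrm{median}-d_K(x_0)|>t\sigma_K\big)\le(et)^{-k},\qquad t\ge1.\tag{4}$$
Second, by a union bound over $O(n^{1/3})$ coefficients, the event
$$\mathscr E_0=\big\{\|\tilde\psi_K-\psi_K\|_\infty\le\bar\sigma_K\ \text{ and }\ \|\tilde d_K-d_K\|_\infty\le\bar\sigma_K\ \text{ for all }K\in\mathcal K\big\}$$
has probability at least $1-1/n$.

Let $K_*$ be the smallest $K\in\mathcal K$ with $\sigma_K\ge C_0K^{-\alpha}$. Then $\sigma_{K_*}\asymp\varepsilon_n(\alpha)$ and $\sum_{K\le K_*}\sigma_K\le2\sigma_{K_*}$, where sums run over $\mathcal K$. By (1), $\|d_K\|\le\sigma_K$ for $K>K_*$, and
$$\|\psi_{\widehat K}-\psi^\star\|\le\sigma_{K_*}+\sum_{\widehat K<K\le K_*}\|d_K\|\qquad\text{if }\widehat K\le K_*.\tag{5}$$

Two observations will be used repeatedly. Because of the truncation, an event of probability $O(1/n)$ contributes $O(1/n)$ to the risk, which is negligible. Also, given $\widehat K$, a separate standard block estimates $\psi_{\widehat K}$ with mean squared error at most $C\sigma_{\widehat K}^2$, in $L_2$ and at $x_0$.

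**Theorem 1.** Here $K_*$ is known. For the $L_2$ and pointwise losses, use one standard block at $K_*$ and apply (1). For the uniform loss, where $\lambda=L$, use the coefficientwise median of $N$ standard blocks at $K_*$. As for $\mathscr E_0$, this median is uniformly within $\sigma_{K_*}$ of $\psi_{K_*}$ with probability at least $1-1/n$.

**Theorem 3, and Theorem 4 for $B=1$.** Here $\bar\sigma_K=\sigma_K$. On $\mathscr E_0$, no $K>K_*$ is flagged, and every unflagged $K$ has $\|d_K\|_\infty\le3\sigma_K$. So (5) gives $\|\tilde\psi_{\widehat K}-\psi^\star\|_\infty\le8\sigma_{K_*}$.

**Theorem 2(a).** Let $\bar d$ and $\Sigma$ be the mean and covariance operator of a pilot value $\hat d_K$, which lies in a space of dimension $qK$. By Lemma 1, $\|\bar d-d_K\|_2=o(\sigma_K)$ and $\|\Sigma\|_{\rm op}\le C\sigma_K^2L^2/K$. The inner product of two independent copies has mean $\|\bar d\|_2^2$ and variance
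$$2\langle\bar d,\Sigma\bar d\rangle+\operatorname{tr}\Sigma^2\le CL^4K^{-1}\big(\|\bar d\|_2^2+\sigma_K^2\big)^2 .$$
Now $L^4/K\to0$ uniformly on $\mathcal K$. By Chebyshev's inequality and the median bound, with probability at least $1-1/n$,
$$\big|W_K-\|d_K\|_2^2\big|\le\tfrac12\big(\|d_K\|_2^2+\sigma_K^2\big)\qquad\text{for all }K\in\mathcal K.\tag{6}$$
On this event no $K>K_*$ is flagged, and every unflagged $K$ has $\|d_K\|_2^2\le5\sigma_K^2$. The bound follows from (5) and the two observations above.

**Theorem 4 for $B\ge2$.** Let $\mathscr E$ be the event that $\mathscr E_0$ holds and that the median in batch $B$, if there is one, is within $\sigma_{K^\dagger}$ of $d_{K^\dagger}(x_0)$. By (4), $\mathsf P(\mathscr E)\ge1-2/n$. On $\mathscr E$, neither step 1 nor step 4 flags any $K>K_*$, so $\widehat K\le K_*$.

Fix $K\le K_*$, and put $\mu=|d_K(x_0)|/\sigma_K$ and $\mathscr E_K=\mathscr E\cap\{\widehat K<K\}$. By step 1, $\mathscr E_K$ is empty unless
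$$\mu\le3\bar\sigma_K/\sigma_K\le3L^{1/2}.\tag{7}$$

Suppose that $K\ge K_*/L$ and $\mu>8$. Consider three bad events.

(i) *$K$ is active in some batch $b\le B-1$ and does not pass.* Its median then errs by more than $\mu\sigma_K/2$. By (4), this has probability at most $\sum_b(e\mu/2)^{-6u_b}\le C\mu^{-2}$.

(ii) *$K$ passes some batch $b\le B-2$ but is not kept.* At most $\log_2L$ elements of $\mathcal K$ lie in $(K,K_*]$, while $k=k_{b+1}\ge L/\log^2L$. So at least $k/2$ elements above $K_*$ must pass. Given the past, they pass independently, each with probability at most $e^{-6u_b}\le e^{-4}u_{b+1}^{-2}$. The expected number that pass is at most $e^{-4}k$. By Chernoff's bound, the probability is at most $(2e^{-3})^{k/2}\le e^{-k}$. The sum over $b$ is at most $1/L$.

(iii) *In batch $B-1$, the median at some active $K'$ errs by more than $\sigma_{K'}$.* By (4), this has probability at most $Le^{-6\log L}\le1/L$.

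If none of these occurs, then $K^\dagger\ge K$ and $|d_{K^\dagger}(x_0)|>3\sigma_{K^\dagger}$, so $K^\dagger$ is flagged on $\mathscr E$. Hence $\mathsf P(\mathscr E_K)\le C(\mu^{-2}+L^{-1})$.

With (7), this gives $|d_K(x_0)|\,\mathsf P(\mathscr E_K)^{1/2}\le C\sigma_K$ for $K_*/L\le K\le K_*$; the case $\mu\le8$ is trivial. For smaller $K$, (7) bounds the same quantity by $3L^{1/2}\sigma_K$, and these bounds sum to at most $6\sigma_{K_*}/L$. Minkowski's inequality in (5) now yields
$$\mathsf E\big\{|\psi_{\widehat K}(x_0)-\psi^\star(x_0)|^2\,1(\mathscr E)\big\}\le C\sigma_{K_*}^2 .$$
The two observations above complete the proof. ∎

### A.2 Lower bounds

Replacing $X(t)$ by $X(ct)$ multiplies $\eta$ and $\psi^\star$ by $c$ and maps designs to designs. So we may assume that $M$ is a large constant.

Let $\psi_0(x)=1/(\pi x^2)$ be the Lévy density of the Cauchy process. Call $g$ *admissible* if it is supported in $D'$, $\int g=0$, and $|g|\le\psi_0/2$. With $\mathcal Fg(u)=\int e^{\mathrm iux}g(x)\,dx$, the function
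$$\eta_g(u)=-u^2/2-|u|+\mathcal Fg(u)$$
is the exponent of a Lévy process with Lévy density $\psi_0+g$. Write $\mathsf P_g$ for its law and $p_{g,\Delta}$ for the density of $X(\Delta)$.

Fix $G\in C_c^\infty(-1,1)$ with $G(0)=1$ and $\int x^iG(x)\,dx=0$ for $i=0,\dots,5$. For $x\in D$, real $K\ge1$ and $A>0$, define the bump $h_x(y)=A\,G(K(y-x))$. Put $w(z)=\min(z,1/z)$.

**Lemma 2.** *Let $g$, $g+h_x$ and $g+h_{x'}$ be admissible. Put $p=p_{g,\Delta}$ and $r_x=p_{g+h_x,\Delta}-p$. Then $p>0$, and for every $\Delta>0$,*
$$\int\frac{r_x^2}{p}\le C_2A^2K^{-3}\,w(K^2\Delta),\qquad |x-x'|\,\Big|\int\frac{r_xr_{x'}}p\Big|\le C_2A^2K^{-4}.$$

Fix a design and an estimator. Given $\alpha$, and a small constant $\tau\in(0,1]$ to be chosen, set
$$K=(n/\lambda)^{1/(2\alpha+3)},\qquad A=\tau K^{-\alpha}=\tau\varepsilon_n(\alpha),\qquad I=C_2\tau^2\frac\lambda n\sum_iw(K^2\Delta_i).$$
Thus $I$ is the sum, over the observations, of the first bound in Lemma 2. Any sum $g$ of bumps with disjoint supports is admissible for large $n$. Its differences of order $r=\lfloor\alpha\rfloor+1$ and step $s$ are at most $CA\min(1,Ks)^r\le Cs^\alpha$. Hence $\mathsf P_g\in\mathcal P_\alpha$.

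**A neglected resolution.** Since $w\le1$, we always have
$$I\le C_2\tau^2\lambda.\tag{8}$$
Now let $\alpha_1<\alpha_2$ and $\lambda\le L^2$, and put $\bar\alpha=(\alpha_1+\alpha_2)/2$. We have $|d\log K/d\alpha|\ge cL$ and $\int_0^\infty w(z)\,dz/z=2$. So $\int_{\alpha_1}^{\bar\alpha}w(K^2\Delta)\,d\alpha\le C/L$ for every $\Delta$. Sum over the observations and take expectations under $\mathsf P_0$, which does not depend on $\alpha$. This gives an $\alpha\in[\alpha_1,\bar\alpha]$ with
$$\mathsf E_0I\le C_3\tau^2\lambda/L.\tag{9}$$
We use this $\alpha$ for Theorems 2(a), 3 and 4.

**Change of measure.** The design rule is the same under every law. So the likelihood ratio of $\mathsf P_{g+h_x}$ to $\mathsf P_g$ is $\Lambda_x=\prod_i\{1+(r_x/p)(Y_i)\}$, where $Y_i$ is the $i$th increment and the $i$th factor uses spacing $\Delta_i$. The chain rule and Lemma 2 give
$$\mathrm{KL}(\mathsf P_{g+h_x},\mathsf P_g)\le\mathsf E_{g+h_x}I\tag{10}$$
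for the laws of the data. Under $\mathsf P_g$, the product of the $i$th factors of $\Lambda_x$ and $\Lambda_{x'}$ has conditional mean $1+\int r_xr_{x'}/p$. In particular, the running value of $\Lambda_x^2e^{-I}$ is a supermartingale that starts at $1$.

**Integrated loss.** We first check that, in each case, $\mathsf E_gI\le C\tau^2$ for all admissible $g$.

- For $\lambda=1$, this is (8).
- For $B=1$ and $\lambda=L$, it is (9), because the law of $I$ then depends only on the seed.
- For Theorem 2(b), let $K_1,K_2$ be the values of $K$ at $\alpha_1,\alpha_2$. With $\lambda=n^{\kappa/(1+\kappa)}$ we have $K_1/K_2=\lambda$, so $w(K_1^2\Delta)\,w(K_2^2\Delta)\le\lambda^{-2}$. One of the two factors is at most $1/\lambda$, and for that endpoint $I\le C_2\tau^2$.

Place $J\asymp K$ disjoint bumps inside $D$, and index their partial sums by $\{0,1\}^J$. By (10), neighbouring laws have divergence at most $1/2$ if $\tau$ is small. Assouad's lemma then says that any estimate of the index has expected Hamming error at least $J/4$ at some vertex (Tsybakov, 2009, Theorem 2.12). At that vertex, the error is at least $J/8$ with probability at least $1/8$.

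Apply this to the vertex whose density is nearest to $\hat\psi$. Each bump has squared norm $cA^2/K$, so $\|\hat\psi-\psi^\star\|_2\ge cA$ with probability at least $1/8$. This proves the $L_2$ lower bounds in Theorems 1 and 2.

**Uniform loss.** We have $\mathsf E_0I\le C\tau^2L$, by (8) in Theorem 1 and by (9) in Theorem 3. Let $s$ be twice this bound, so that $\mathsf P_0(I\le s)\ge1/2$. Stop the experiment just before any observation that would take the running value of $I$ above $s$. This is a stopping time, since each spacing is known before its increment is observed.

Take $J=\lceil K^{1/2}\rceil$ equally spaced points $x\in D$, and let $\bar\Lambda$ be the average of their stopped likelihood ratios against $\mathsf P_0$. For the stopped ratios, the supermartingale property and Lemma 2 give
$$\mathsf E_0\Lambda_x^2\le e^s,\qquad \mathsf E_0\Lambda_x\Lambda_{x'}\le\exp(CnA^2K^{-7/2})\le\exp(C\lambda K^{-1/2})\quad(x\ne x').$$
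Since $K\ge n^c$, a sufficiently small $\tau$ gives
$$\mathsf E_0(\bar\Lambda-1)^2\le e^s/J+\exp(C\lambda K^{-1/2})-1\to0 .$$

If $\mathsf P_0(\|\hat\psi-\psi_0\|_\infty\ge A/2)\ge1/4$, we are done, since $\mathsf P_0\in\mathcal P_\alpha$. Otherwise the event
$$F=\{I\le s,\ \|\hat\psi-\psi_0\|_\infty<A/2\}$$
has $\mathsf P_0(F)\ge1/4$. This event is determined by the stopped experiment, so $\mathsf P_{h_x}(F)\ge1/5$ for some $x$. On $F$ we have $\|\hat\psi-\psi_0-h_x\|_\infty\ge A/2$, because $h_x(x)=A$. This proves the uniform lower bounds in Theorems 1 and 3.

**Pointwise loss.** Write $\mathsf P_1=\mathsf P_{h_{x_0}}$ and $F=\{|\hat\psi(x_0)-\psi_0(x_0)|\ge A/2\}$. The error is at least $A/2$ on $F$ under $\mathsf P_0$, and on $F^c$ under $\mathsf P_1$. For Theorem 1, (8), (10) and Pinsker's inequality give $\mathsf P_0(F)+\mathsf P_1(F^c)\ge1/2$ for small $\tau$, which suffices.

For Theorem 4, write $\lambda=Lu$ with $u=\log^{(B)}n$. Since $\mathsf P_0\in\mathcal P_{\alpha_2}$, we may assume that the risk under $\mathsf P_0$ is at most $\varepsilon_n(\alpha_2)^2$; otherwise there is nothing to prove. As $\alpha\le\bar\alpha<\alpha_2$, Markov's inequality gives
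$$\mathsf P_0(F)\le4\tau^{-2}\{\varepsilon_n(\alpha_2)/\varepsilon_n(\bar\alpha)\}^2\le n^{-2c_0}$$
for large $n$, where $c_0\in(0,1/2]$ does not depend on $\tau$.

Let $I_b$ be the part of $I$ accumulated in batches $1,\dots,b$. Let $E$ be an event determined by the seed and those batches. The Cauchy–Schwarz inequality and the supermartingale property give
$$\mathsf P_1(E,\ I_b\le s)\le\{e^s\,\mathsf P_0(E)\}^{1/2},\qquad s>0.\tag{11}$$
In particular, $\mathsf P_1(F,\ I\le c_0L)\le n^{-c_0/2}$.

It remains to bound $\mathsf P_1(I>c_0L)$. If $u=1$, this probability is zero for small $\tau$, by (8). If $u>1$, put $v_1=u$ and $v_{b+1}=e^{v_b}$. Then $v_B=L$ and $v_b\ge\max(u,b)$. Since $I_1$ depends only on the seed, (9) gives
$$\mathsf P_1(I_1>c_0v_1)\le C_3\tau^2/c_0 .$$
The variable $I_{b+1}$ is already determined at the end of batch $b$. So (11), Markov's inequality and (9) give
$$\mathsf P_1\big(I_b\le c_0v_b,\ I_{b+1}>c_0v_{b+1}\big)\le\Big\{e^{c_0v_b}\,\frac{C_3\tau^2u}{c_0e^{v_b}}\Big\}^{1/2}\le C\tau\,v_b^{1/2}e^{-v_b/4}.$$
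Summing over $b$ shows that $\mathsf P_1(I>c_0L)\le C\tau$, uniformly in $B$. Hence $\mathsf P_1(F)\le1/2$ for small $\tau$, and the risk under $\mathsf P_1$ is at least $\tau^2\varepsilon_n(\alpha)^2/8$. ∎

### A.3 Proof of Theorem 5

For (a), put $K=\widehat K$ and $\gamma=2\omega n/K^2$. The distribution (3) is normal, with mean $\gamma\hat\theta/(1+\gamma)$ and covariance $I_{qK}/(1+\gamma)$. Therefore
$$\int\|\psi-\psi^\star\|_2^2\,d\Pi_n\le2\|\hat\psi_K-\psi^\star\|_2^2+\frac{2\|\psi^\star\|_2^2+qK}{1+\gamma}.$$
On the event (6) we have $K\le K_*$, so the last term is at most $CK_*^3/(\omega n)$. The expectation of the first term on that event was bounded in A.1. Both bounds are $O(n^{-2\alpha/(2\alpha+3)})$. By Markov's inequality, the expression in (a) is $O(M_n^{-2}+n^{-1})$.

For (b), use the seed to draw $\hat\psi$ from $\Pi_n$. The $L_2$ and uniform arguments in A.2 show that, under some $\mathsf P\in\mathcal P_\alpha$, its error is at least $c\,\varepsilon_n(\alpha)$ with probability at least $1/8$. ∎

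## Appendix B. Proofs of the lemmas

### B.1 Proof of Lemma 1

Let $Y,Z$ be independent copies of $X(\Delta)$. Put $a=\frac12\min D'$, and choose $\rho>0$ so that the $3\rho$-neighbourhood of $D$ lies in $D'$.

Since $\operatorname{Re}\eta\le0$, we have $|1-\mathsf Ee^{\mathrm iuZ}|\le\Delta|\eta(u)|$. Also $\min(1,x^2)\le C\int_0^1(1-\cos tx)\,dt$. Thus, for $K\ge1$,
$$|\mathsf E\sin KZ|+\mathsf E\min(1,K^2Z^2)\le CK^2\Delta.\tag{12}$$
In particular, $\mathsf P\{|Z|\ge\min(a,\rho)\}\le C\Delta$.

*Bias.* Let $f\in C^2$ be supported in $D'$, with $|f^{(i)}|\le AK^i$ for $i\le2$. Write $H=H_f$. The support and Lipschitz properties of $f$ give
$$|H(y,z)|\le CA\min(1,K|y|,K|z|)\,1\{\max(|y|,|z|)\ge a\}.\tag{13}$$
By (12) and independence,
$$\mathsf E|H(Y,Z)|\le CAK\Delta^{3/2},\qquad\mathsf EH(Y,Z)^2\le CA^2K^2\Delta^2.\tag{14}$$
Put $\mu_\Delta=\Delta^{-1}\mathsf Ef(Y)$. Then $\mu_\Delta-\mu_{2\Delta}=(2\Delta)^{-1}\mathsf EH(Y,Z)$. For bounded continuous $f$ vanishing near zero, $\mu_\Delta\to\int f\,d\Psi$ as $\Delta\to0$ (Sato, 2013, Corollary 8.9). Summing over the spacings $2^{-j}\Delta$ gives
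$$\Big|\mu_\Delta-\int f\,d\Psi\Big|\le CAK\Delta^{1/2}.\tag{15}$$
This step uses only the first item of Condition 1.

*Local mass.* Let $U$ be an interval in the $2\rho$-neighbourhood of $D$. Write $X=X'+X''$, where $X''$ is the compound Poisson process of jumps in $D'$ and is independent of $X'$.

The process $X''$ jumps by time $\Delta$ with probability at most $\Delta\Psi(D')$. Its first jump size is independent of everything else and has density at most $M/\Psi(D')$. So this case contributes at most $M\Delta|U|$ to $\mathsf P(Y\in U)$.

The exponent of $X'$ is bounded by $C(1+u^2)$, and its Lévy measure vanishes on $D'$. Apply (15) to $X'$, with $K=1$ and a fixed nonnegative smooth $f$ that is supported in $D'$ and equals one on the $2\rho$-neighbourhood of $D$. This gives $\mathsf P\{X'(\Delta)\in U\}\le C\Delta^{3/2}$. Altogether,
$$\mathsf P(Y\in U)\le C\Delta(|U|+\Delta^{1/2}).\tag{16}$$

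*Variance.* Now let $f=\sum_kv_kf_k$ with $\sum_kv_k^2\le1$, so that we may take $A=CK^{1/2}$. Let $\Delta\le K^{-2}$ and $K\ge1/\rho$. Define
$$e(y)=\max_{i\le2}\ \sup_{|z|\le1/K}K^{-i}|f^{(i)}(y+z)|.$$
Then $e^2\le CK\sum_kv_k^21_{U_k}$, where $U_k$ is the bin of $f_k$ enlarged by $1/K$. By (16),
$$\mathsf E\,e(Y+z)^2\le C\Delta\qquad\text{for }|z|\le\rho.\tag{17}$$
Taylor's theorem gives
$$\big|f(y+z)-f(y)-K^{-1}f'(y)\sin Kz\big|\le Ce(y)\min(1,K^2z^2)+|f(y+z)|\,1\{|z|>1/K\}.$$
Put $\bar H(y)=\mathsf EH(y,Z)$. By (12),
$$|\bar H(y)|\le CK^2\Delta\,e(y)+\mathsf E\big[|f(y+Z)|\,1\{1/K<|Z|\le\rho\}\big]+CA\Delta ,$$
where the last term covers $\mathsf Ef(Z)$ and the event $|Z|>\rho$. Minkowski's inequality, (12) and (17) then give
$$\mathsf E\big[\bar H(Y)^2\,1\{|Y|\ge a\}\big]\le CK^4\Delta^3 .$$
For $|y|<a$, (13) gives $|\bar H(y)|\le CA\Delta\min(1,K|y|)$, which contributes at most $CK^3\Delta^3$. Hence $\mathsf E\bar H(Y)^2\le CK^4\Delta^3$.

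A U-statistic with kernel $H$, based on $k\ge2$ observations, has variance at most $4\mathsf E\bar H^2/k+4\mathsf EH^2/k^2$. The terms of (2) are independent, so (14), (17) and the last bound yield
$$\mathsf V\hat\theta(f)\le\frac{CK^2}m+C\sum_{\ell=1}^S\Big(\frac{K^22^{-\ell}}{m_\ell}+\frac{K^3}{m_\ell^2}\Big)\le\frac{CK^2}m\Big(1+\frac{KS^5}m\Big)\le\frac{CK^2}m .$$
The last step uses $K\le n^{1/3}$ and $m\ge n^{1/2}$.

The mean of (2) telescopes to $\mu_{\delta_S}$, which is within $CK^{1/2}/n$ of $\int f\psi^\star$ by (15). Taking $v_k=\langle v,\varphi_k\rangle$ proves both claims for $\hat\psi_K$. The claims for $\hat d_K$ follow by applying the same argument at $K$ and $K/2$. ∎

### B.2 Proof of Lemma 2

We bound the density from below and then use Plancherel's identity, as in Neumann and Reiß (2009).

Since $\psi_0/2+g\ge0$, the variable $X(\Delta)$ is the sum of a Cauchy variable of scale $\Delta/2$ and an independent variable $R$. The latter satisfies $|1-\mathsf Ee^{\mathrm iuR}|\le C\Delta(|u|+u^2)$. The truncation inequality
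$$\mathsf P(|R|\ge s)\le2\sup_{|u|\le2/s}|1-\mathsf Ee^{\mathrm iuR}|$$
shows that $|R|\le C(1+\Delta)$ with probability at least $1/2$. Consequently,
$$1/p(y)\le C\Delta^{-1}\{(1+\Delta)^2+(y-x)^2\}.\tag{18}$$

Next,
$$\int e^{\mathrm iu(y-x)}r_x(y)\,dy=\Delta AK^{-1}\,\mathcal FG(u/K)\int_0^1\exp\{\Delta\eta_{g+th_x}(u)\}\,dt .$$
Each $g+th_x$ is admissible. So the exponential has modulus at most $e^{-\Delta u^2/2}$, and $\eta_{g+th_x}$ is locally Lipschitz with derivative bounded by $C(1+|u|)$.

Put $z=K^2\Delta$. The function $\mathcal FG$ is a Schwartz function, and $|\mathcal FG(v)|+|(\mathcal FG)'(v)|\le C|v|^5$ by the moment conditions. Therefore
$$\int(1+v^2)\big\{|\mathcal FG(v)|^2+|(\mathcal FG)'(v)|^2\big\}e^{-zv^2}\,dv\le C(1+z)^{-5}.$$
Apply Plancherel's identity to the transform above and to its derivative, substitute $u=Kv$, and use $\Delta^2K^2=z^2K^{-2}$. This gives
$$\int r_x^2\le\frac{C\Delta^2A^2}{K(1+z)^5},\qquad\int(y-x)^2r_x(y)^2\,dy\le\frac{C\Delta^2A^2}{K^3(1+z)^3}.\tag{19}$$
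Since $1+\Delta\le1+z$, (18) and (19) give $\int r_x^2/p\le CA^2K^{-3}z(1+z)^{-3}$. This proves the first claim.

For the second, put $\zeta_x(y)=\min(1,|y-x|)$. By (18), $\zeta_x(y)^2/p(y)\le C\Delta^{-1}(1+z)^2(y-x)^2$. So (19) gives $\int\zeta_x^2r_x^2/p\le CA^2K^{-5}$. Since $D$ is bounded, $|x-x'|\le C(\zeta_x+\zeta_{x'})$ everywhere. The Cauchy–Schwarz inequality and the first claim now give
$$|x-x'|\int\frac{|r_xr_{x'}|}p\le C\cdot AK^{-5/2}\cdot AK^{-3/2}=CA^2K^{-4}.\qquad∎$$
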